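# How wide must a quantizable representation be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantizable representation places each item in some of $d$ buckets, and a query reranks the distinct items that share a bucket with it. The usual speedup estimate, $d/k^2$ for $k$ buckets per item, assumes uniformly random codes and ignores accuracy. We study how many buckets the best possible codes need. Suppose that items have on average $\Delta$ similar items in an arbitrary pattern, that one code serves for both storing and querying, and that all similar pairs must be retrieved at speedup $S$. For large datasets and $S$ above an absolute constant, the worst-case width is

- $\Theta(S\Delta^2)$ when $S\ge\Delta^{1.01}$,
- $\Theta(S^2\Delta)$ when $\Delta\ge S\sqrt{\log S}$,
- $\Theta\big(\Delta^3\sqrt{\log\log\Delta/\log\Delta}\big)$ when $S=\Delta$.

Our bounds match up to an absolute constant for all $\Delta$, except when $\Delta/S$ lies between $(\log S)^{1/4}$ and $(\log S)^{1/2}$. There they differ by a factor $O(\sqrt{\log\log S})$. The lower bound holds for every encoder and every sparsity, even if only half of the similar pairs must be retrieved.

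## 1 Introduction

Learned hash tables aim to combine the accuracy of a trained similarity with the speed of an index. Jeong & Song (2018) train a network with $d$ outputs and store each item in the buckets of its $k$ largest outputs. A query reranks the union of its own $k$ buckets. The width $d$ is the central resource, since it is both the number of buckets and the size of the layer evaluated for every query.

What a given width can buy has remained unclear. Jeong & Song compute a speedup of about $d/k^2$ for uniformly distributed codes and plot it as an upper bound. Learned codes need not obey it: their Table 1 reports $78.28$ at $d=256$ and $k=2$, where the formula gives about $64$. The reason is that an item found in several buckets is counted once, so correlated buckets can shrink the candidate set. A true limit must allow for all such correlations, and it must depend on which pairs have to be retrieved.

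We find this limit for large datasets with $\Delta$ similar items per item on average. Up to a logarithmic factor, the best speedup that $d\ge\Delta$ buckets can guarantee without losing a similar pair is
$$\frac{d}{\Delta^2}+\sqrt{\frac d\Delta}.$$
The first term is the uniform estimate with $k=\Delta$. For $\Delta$ below $d^{1/3}$, no training method can substantially beat it in the worst case. For larger $\Delta$ it can be beaten polynomially. At $\Delta=\sqrt d$, for example, the uniform estimate is a constant and the optimum has order $d^{1/4}$. Theorem 1 also identifies the logarithmic factor, outside one narrow range of parameters.

The lower bound rests on one observation: a bucket shared by two items lies inside both of their candidate sets. A few sampled candidate sets therefore capture the pairs served by large buckets, however those buckets are correlated. The upper bounds make repeated collisions fall on the same small set of pairs. They assign codes to a given dataset, so they concern what a table can represent rather than how a network generalizes.

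## 2 Related works

Lower bounds for hashing usually come from the expansion of small sets. Motwani et al. (2007) and O'Donnell et al. (2014) bound the quality of a locality sensitive partition. Panigrahy et al. (2010) relate expansion to cell probes. Andoni et al. (2017) obtain tight tradeoffs for overlapping lists, charging for the total length of the lists scanned. For learned sparse representations, Paria et al. (2020) minimize an operation count that also includes repetitions. These measures do not determine the number of distinct candidates, which can be smaller by a factor as large as the sparsity.

Other work asks what an index or an embedding can express. Hellerstein et al. (2002) trade storage redundancy against access cost, with queries free to choose their blocks. Weller et al. (2025) bound the relevance patterns of dense embeddings through their dimension. Neyshabur et al. (2013) show that separate query and item codes can shorten Hamming codes. If no false candidate is allowed, the least width is the edge clique cover number (Erdős et al., 1966), studied for random graphs by Frieze & Reed (1995). Set families with many disjoint pairs are studied by Alon & Frankl (1985) and Hunter et al. (2024), without prescribed pairs that must intersect. We know of no earlier determination of the tradeoff considered here.

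Several of our tools have precedents. Sampling neighborhoods is in the spirit of dependent random choice (Fox & Sudakov, 2011). Our greedy fingerprints follow Kleitman & Winston (1982). Forcing intersections through lines of a finite plane is familiar from quorum systems (Maekawa, 1985). Our last construction is also reminiscent of the dense graphs with large induced matchings of Alon et al. (2012).

## 3 Problem formulation

A *dataset of degree $\Delta\ge1$* is a set $V$ of $N$ items with a graph $E$ of at most $\Delta N/2$ similar pairs. For example, joining each item to its $j$ nearest neighbors, in any metric, gives a dataset of degree $2j$.

A *code of width $d$* assigns a set $A_x\subseteq[d]$ to each item $x$. We call $(x,q)$ a *membership* if $q\in A_x$. Every top-$k$ hash function gives such a code, but we do not restrict $|A_x|$. The candidate set of $x$ and the speedup factor are
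$$C(x)=\{z\in V:A_x\cap A_z\ne\emptyset\},\qquad \mathrm{SUF}=\frac{N^2}{\sum_x|C(x)|}.$$
An ordered pair $(x,z)$ *collides* if $z\in C(x)$. The *recall* is the fraction of similar pairs that collide.

Let $d^*(\Delta,S)$ be the least $d$ such that, for all sufficiently large $N$, every dataset of degree $\Delta$ has a code of width $d$ with recall $1$ and $\mathrm{SUF}\ge S$. All logarithms are natural. Put
$$\beta=\frac\Delta S,\qquad \Gamma_j=\beta+\sqrt{\frac{\log S}{\log\left(2+\beta^{-j}\log S\right)}}\quad(j=1,2).$$

**Theorem 1.** *There are absolute constants $c,C,S_0>0$ such that, for all $\Delta\ge1$ and $S\ge S_0$,*
$$c\,\frac{S\Delta^2}{\Gamma_2}\ \le\ d^*(\Delta,S)\ \le\ C\,\frac{S\Delta^2}{\Gamma_1}.$$
*The lower bound still holds if recall $1$ is relaxed to recall $1/2$.*

To compare the two sides, consider three ranges.

- If $\beta\le(\log S)^{1/4}$, each of $\beta^{-1}\log S$ and $\beta^{-2}\log S$ is at most the square of the other. Hence $\Gamma_1=\Theta(\Gamma_2)$.
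- If $\beta\ge(\log S)^{1/2}$, both $\Gamma_1$ and $\Gamma_2$ are $\Theta(\beta)$.
- In between, both denominators lie between $\log2$ and $\log(2+\log S)$. Hence $\Gamma_2/\Gamma_1=O(\sqrt{\log\log S})$.

The three formulas in the abstract follow by substitution.

## 4 Methods

Section 4.1 proves the upper bound of Theorem 1. Sections 4.2 and 4.3 prove the lower bound, and Section 4.4 derives consequences.

### 4.1 Constructing the hash codes

**Theorem 2.** *Let $S\ge1$. Every dataset of degree $\Delta$ has a code with recall $1$, $\mathrm{SUF}\ge S$, and width*

*(a) $O(S\Delta\min\{S,\Delta\})$, provided $N\ge6S\Delta$;*

*(b) $O(S\Delta^2/\gamma)$, provided $N$ is large enough in terms of $\Delta$ and $S$, and $\gamma\le\Delta$ is a prime with $\lceil8\gamma^2/\beta\rceil^{\gamma^2}\le S$.*

*Proof of (a).* First distribute the edges evenly among $d=\lceil2S\Delta^2\rceil$ buckets, and put both ends of each edge in its bucket. The number of colliding pairs is at most
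$$4|E|\left(|E|/d+1\right)\le \Delta^2N^2/d+2\Delta N\le N^2/S.$$

For width $O(S^2\Delta)$, split the items evenly into $\ell=\lceil3S\rceil$ clusters. Give each cluster its own block of $b=\lceil6S\Delta\rceil$ buckets. For each item $x$ and cluster $i$, assign the *slot* $(x,i)$ an independent uniform bucket in block $i$. Name one end of each edge its *head* and the other its *tail*. If an edge has head $x$ and its tail is in cluster $i$, put both ends in the bucket of slot $(x,i)$. The recall is $1$.

At most $N+\Delta N+N^2/\ell\le2N^2/(3S)$ ordered pairs are equal, similar, or in the same cluster. Any other colliding pair receives its common bucket through two different slots of one block. At least one of the two items is the head of its slot, because two tails would lie in the same cluster.

A block used by $n_i$ edges has at most $N$ heads and at most $2n_i$ item–slot incidences. So there are at most $\sum_i4Nn_i\le2\Delta N^2$ possibilities, each occurring with probability $1/b$. Their expected number is at most $N^2/(3S)$, and some outcome has $\mathrm{SUF}\ge S$. ∎

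Part (b) uses larger clusters, so that one membership of a head can serve $\gamma$ edges. We can then no longer afford to let a whole cluster collide. Instead we arrange that tails sharing a bucket nearly always satisfy one fixed rare relation.

*Proof of (b).* At most $N/(4S)$ items have degree above $4S\Delta$. Put them all in one extra bucket, which causes at most $N^2/(16S^2)$ collisions and covers the edges among them. For every other edge, choose an end of degree at most $4S\Delta$ as the tail.

Let $\ell=\lceil\Delta/\gamma\rceil\le2\Delta/\gamma$. Sort the items by the number of edges of which they are the tail, and deal them cyclically into $\ell$ clusters. Each cluster has at most $N/\ell+1$ items. It contains the tails of at most $|E|/\ell+4S\Delta\le\gamma N$ edges.

For each head and each cluster, split the tails of that head in that cluster into as few *groups* of size at most $\gamma$ as possible. Each cluster then has at most $2N$ groups.

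Let $s=\lceil8\gamma^2/\beta\rceil$ and $b=\lceil56S\Delta/s^{\gamma^2}\rceil$. Each cluster gets its own buckets $(W,\iota)$, where $W:\mathbb F_\gamma^2\to[s]$ is an array and $\iota\in[b]$. Their number $D=s^{\gamma^2}b$ lies between $56S\Delta$ and $57S\Delta$. The total width is $\ell D+1=O(S\Delta^2/\gamma)$.

Give every item an independent uniform word $\mathbb F_\gamma\to[s]$. For each group, do the following.

1. List the words of its tails as $\sigma_j$, $j\in\mathbb F_\gamma$, adding fresh uniform words if there are fewer than $\gamma$ tails.
2. Choose a slope $\xi\in\mathbb F_\gamma$ and an index $\iota\in[b]$ independently and uniformly.
3. Write the words along the parallel lines of that slope, by setting $W(i,\xi i+j)=\sigma_j(i)$.
4. Put the head and the tails in bucket $(W,\iota)$ of the group's cluster.

The recall is $1$. For each group, $W$ is uniform and independent of the slope. Groups with no common tail choose their buckets and slopes independently.

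Each group shares a tail with at most $4\gamma S\Delta$ groups, including itself. Such pairs of groups account for $o(N^2)$ collisions. The remaining collisions have three kinds.

*At least one item is the head of its group.* Each cluster has at most $4\gamma N^2+4N^2\le6\gamma N^2$ possibilities, each of probability $1/D$.

*Both are tails and the slopes agree.* Each cluster has at most $\gamma^2N^2$ possibilities, each of probability $1/(\gamma D)$. The first two kinds together contribute at most $7\gamma\ell N^2/D\le N^2/(4S)$ in expectation.

*Both are tails and the slopes differ.* Their words lie on crossing lines of the same array, so the words agree in some coordinate. The expected number of ordered pairs of distinct items in a common cluster with this property is at most
$$\frac{N^2}{\ell}\cdot\frac\gamma s\le\frac{\gamma^2N^2}{\Delta s}\le\frac{N^2}{8S}.$$

For large $N$ the expected total is below $N^2/S$. ∎

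*Proof of the upper bound in Theorem 1.* Write $\Gamma_1=\beta+g$. Part (a) gives width $O(S\Delta^2/\max\{1,\beta\})$, which suffices if $g<8$.

If $g\ge8$, Bertrand's postulate gives a prime $\gamma\in[g/8,g/4]$. Since $8\gamma^2\le g^2/2\le\log S$,
$$\lceil8\gamma^2/\beta\rceil^{\gamma^2}\le\left(2+\beta^{-1}\log S\right)^{g^2}=S.$$
Also $g\ge8$ forces $1/\beta\le S^{1/64}$, so $\Delta\ge S^{63/64}\ge\gamma$. Part (b) gives width $O(S\Delta^2/g)$. Take the narrower of the two codes. ∎

### 4.2 A lower bound for finite datasets

The hard dataset is random. Take $M=\lfloor\Delta N/2\rfloor\ge\Delta N/3$ independent uniform pairs from $V\times V$, called *draws*. Let $E$ consist of the distinct unordered pairs drawn, omitting loops.

For $N\ge1000\Delta$, each draw is a loop or a repetition with probability at most $2\Delta/N\le0.002$. By Markov's inequality, $|E|\ge0.9M$ with probability at least $0.98$. In that event,
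$$\text{recall}\ge1/2\quad\Longrightarrow\quad\text{at least }0.45M\text{ draws collide.}\tag{1}$$

Fix the constants
$$\delta=1/100,\qquad\omega_0=(\delta/e)^2,\qquad c_0=\delta/12,\qquad K=10^6.$$
The *density* of a relation $R\subseteq V\times V$ is $|R|/N^2$. Call a family $\mathcal R$ of relations *thin* if, for some $\omega\le\omega_0$, all its members have density at most $\omega$ and
$$\tfrac1N\log|\mathcal R|\le c_0\Delta\log(1/\omega).\tag{2}$$
We call the left side the *cost* of the family. By Lemma 1 below, with high probability no member of a fixed thin family contains more than $\delta M$ draws.

Each family we use consists of *all* relations with a stated density and a stated form of description. It is therefore fixed before the draws are made. To bound costs we use the standard estimate that, for $0<t\le D$,
$$\text{a set of size }DN\text{ has at most }(eD/t)^{tN}\text{ subsets of size at most }tN.\tag{3}$$

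**Theorem 3.** *There are absolute constants $c,S_0>0$ such that, for every $\Delta\ge1$ and $N\ge1000\Delta$, some dataset of degree $\Delta$ on $N$ items has the following property. For all $S\ge S_0$, every code with recall at least $1/2$ and $\mathrm{SUF}\ge S$ has width at least $cS\Delta\min\{S,\Delta/\log S\}$.*

*Proof.* It suffices to treat powers of two $S\le N^2$. We use three thin families for each such $S$. By Lemma 1, all of them behave as required, and (1) holds, with probability at least $0.98-6e^{-N/120}\log_2N>0$. Fix such an outcome and a code as in the statement. Put $u=K/S$.

**Step 1: items with many candidates.** At most $N/K$ items have $|C(x)|>uN$. The pairs touching a set of at most $N/K$ items form a relation of density at most $2/K$. The family of these relations has cost at most $\log(eK)/K$, so it is thin. Empty the codes of those items. This destroys at most $\delta M$ colliding draws, and afterwards
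$$|C(x)|\le uN\quad\text{for all }x.\tag{4}$$

**Step 2: common candidates.** Let
$$L=\left\lfloor\min\left\{\frac{\omega_0}{u^2},\ \frac{c_0\Delta}{u\log(e/u)}\right\}\right\rfloor=\Theta\left(\min\left\{S^2,\frac{S\Delta}{\log S}\right\}\right).$$
We claim that, for every code satisfying (4),
$$\text{at most }2\delta M\text{ draws }(x,y)\text{ have }|C(x)\cap C(y)|\ge N/L.\tag{5}$$

Sample $L$ independent uniform items $z_1,\dots,z_L$. They meet a given set of size at least $N/L$ with probability at least $1-1/e$. So some sample meets $C(x)\cap C(y)$ for at least half of the draws in question. Collision is symmetric, so those draws lie in
$$\bigcup_{i\le L}C(z_i)\times C(z_i).$$
This relation is described by $L$ sets of size at most $uN$. Such relations have density at most $Lu^2\le\omega_0$, and their family has cost at most $Lu\log(e/u)\le c_0\Delta$. The family is thin, which proves (5).

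**Step 3: small buckets.** A bucket shared by $x$ and $y$ is contained in $C(x)\cap C(y)$. Hence every colliding draw not counted in (5) shares a bucket with fewer than $N/L$ items.

Suppose $d\le c_0\Delta L/2$. The pairs sharing such a bucket form a relation of density at most $1/S$. It is described by at most $c_0\Delta L/2$ sets of size at most $N/L$. Since $eL\le S^2$, the cost is at most $(c_0\Delta/2)\log(eL)\le c_0\Delta\log S$. This family is thin as well.

The original code therefore had at most $4\delta M$ colliding draws, contradicting (1). Thus $d>c_0\Delta L/2$. ∎

**Lemma 1.** *For a fixed thin family, the probability that some member contains more than $\delta M$ draws is at most $e^{-N/120}$.*

*Proof.* Since $\omega\le\omega_0$, we have $e\omega/\delta\le\sqrt\omega$. By the Chernoff bound, a given member contains at least $\delta M$ draws with probability at most
$$(e\omega/\delta)^{\delta M}\le\omega^{\delta M/2}\le\omega^{2c_0\Delta N}.$$
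By (2), the union bound gives $\omega^{c_0\Delta N}\le e^{-N/120}$. ∎

### 4.3 Determining the logarithmic factor

If $\beta\ge\log S$, Theorem 3 gives width $\Omega(S\Delta^2/\beta)$, which implies the lower bound of Theorem 1. The next theorem covers all remaining cases.

**Theorem 4.** *There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$ and $1\le\Delta\le S\log S$, and let $N$ be large enough in terms of $\Delta$ and $S$. Then on some dataset of degree $\Delta$, every code with recall at least $1/2$ and $\mathrm{SUF}\ge S$ has width at least $cS\Delta^2/\Gamma_2$.*

The proof shows that a narrow code must resemble the construction in Theorem 2(b). Most covered edges must rely on one of a small number of heavily used memberships. We then bound how many edges those memberships can serve.

*Proof.* Use the same random dataset. Put $\varepsilon=c_0/60$. We choose a large absolute constant $B$, then $S_0$, and finally $N$. Set
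$$\gamma=B\Gamma_2,\qquad t=\frac\Delta\gamma,\qquad u=\frac KS,\qquad m=\frac{9u}{\varepsilon^2t},\qquad d=\left\lfloor\frac{\varepsilon\delta\Delta}{3m}\right\rfloor.$$
Here $1/2\le\Gamma_2\le2\log S$, and
$$d=\Theta(S\Delta^2/\Gamma_2),\qquad t\le\Delta\le d,\qquad \frac{ed}{t}\le S^3,\qquad \frac{ed}{6\varepsilon\Delta}\le S^3.$$
The choice of $d$ also gives
$$d\,mN/\varepsilon\le\delta M.\tag{6}$$

We use the families of Steps 1 and 2 above and three new thin families. Fix an outcome in which (1) holds and no member of these five families contains more than $\delta M$ draws. Suppose that a code of width $d$ has recall at least $1/2$ and $\mathrm{SUF}\ge S$. Narrower codes are included, since buckets may be empty.

**Preparing the code.** Apply Step 1 above to obtain (4), losing at most $\delta M$ colliding draws. For each remaining colliding draw, choose one shared bucket as its *witness*. The draw *uses* the memberships of its ends in that bucket. Delete all unused memberships, so that at most $\Delta N$ remain. Statements (4) and (5) hold for the resulting code.

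Call a membership *busy* if more than $1/\varepsilon$ draws use it. At most $\varepsilon\Delta N$ memberships are busy. Lemma 2 below provides sets $T_x\subseteq A_x$ that contain all busy memberships and satisfy
$$\sum_x|T_x|\le6\varepsilon\Delta N,\qquad\sum_{(x,z):\,T_x\cap T_z=\emptyset}|A_x\cap A_z|\le\frac{3uN^2}{\varepsilon^2}.\tag{7}$$

A *type* is a class of items with the same set $T_x$. Let $\lambda=S^{-1/4}$. A membership $(x,q)$ is *predictable* if at least a fraction $\lambda$ of the type of $x$ belongs to bucket $q$. Memberships with $q\in T_x$ are predictable. In particular, an unpredictable membership is used by at most $1/\varepsilon$ draws.

Let $U_q$ be the set of items with an unpredictable membership in $q$. It makes up less than a fraction $\lambda$ of every type.

We assign each colliding draw to the first of the following cases that applies. Its witness is denoted by $q$.

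**Case 1: both memberships are predictable.** Relate two types if some bucket contains at least a fraction $\lambda$ of each. At least a fraction $\lambda^2$ of the pairs between related types collide. The induced relation on items therefore has density at most $u/\lambda^2\le S^{-1/3}$, and it contains the draw.

The relation is described by the sets $T_x$ and by one of at most $2^{4^d}$ relations on subsets of $[d]$. By (3) and (7), its family has cost at most
$$18\varepsilon\Delta\log S+o(1)\le c_0\Delta\log S^{1/3},$$
where $o(1)$ refers to $N\to\infty$. The family is thin, so this case has at most $\delta M$ draws.

For every other draw, choose an end $y\in U_q$ and call it the *tail*. Call the other end $x$ the *head*.

**Case 2: $|U_q|<mN$.** There are at most $dmN$ tail memberships of this kind. By (6), this case has at most $\delta M$ draws.

When $|U_q|\ge mN$, call a membership $(v,q)$ a *guest* if more than a third of the items $z\in U_q$ have $T_z\cap T_v=\emptyset$. Each guest contributes more than $mN/3$ to the second sum in (7). Hence
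$$\text{there are at most }9uN/(\varepsilon^2m)=tN\text{ guests.}\tag{8}$$

**Case 3: the tail's membership is a guest.** There are at most $tN/\varepsilon$ such draws. This is at most $\delta M$, because $\gamma\ge B/2$ is large.

**Case 4: neither membership is a guest.** Let $Z$ be the set of items $z$ for which $T_z$ meets both $T_x$ and $T_y$. It contains at least $|U_q|/3\ge mN/3$ items of $U_q$. It is a union of types, so
$$|Z|\ge\frac{mN}{3\lambda}\ge\frac{S^{1/4}N}{3S\Delta}\ge\frac NL.$$
The last inequality uses $L=\Omega(S\Delta/\log S)$, which holds since $\Delta\le S\log S$. As $Z\subseteq C(x)\cap C(y)$, statement (5) bounds this case by $2\delta M$ draws.

In all remaining draws, the head's membership is a guest. For each item $z$, build a *fingerprint* $F_z\subseteq A_z$ as follows. Start with the empty set, and keep adding a bucket $q\in A_z$ that violates
$$\Big|U_q\setminus\bigcup_{q'\in F_z}U_{q'}\Big|\le mN,\tag{9}$$
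until there is none. Each addition covers more than $mN$ new items of $C(z)$, so $|F_z|\le u/m\le t$.

For each bucket $q$, let $H_q$ be the set of *all* items $z$ for which (9) holds with the final fingerprint $F_z$. We use three facts:

- $H_q$ contains every item of bucket $q$.
- Whether $z\in H_q$ depends on $z$ only through $F_z$.
- If $z\in H_q$, then $C(z)$ contains all but at most $mN$ items of $U_q$.

Put
$$a=\log\frac1{\omega_0}+\frac{7\log S}{c_0\gamma},\qquad\theta=\frac{e^{-a}}{2t}.$$

**Case 5: $|H_q|\le\theta N$.** Relate $v$ to all of $H_{q'}$ whenever $(v,q')$ is a guest and $|H_{q'}|\le\theta N$, and add the reversed pairs. This relation contains the draw. By (8), its density is at most $2t\theta=e^{-a}\le\omega_0$.

It is described by the guests, the fingerprints, and a binary table indexed by pairs $(F,q')$ with $F\subseteq[d]$. The table records whether $|H_{q'}|\le\theta N$ and items with fingerprint $F$ lie in $H_{q'}$. Its size does not depend on $N$. The cost is at most
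$$2t\log(ed/t)+o(1)\le7t\log S\le c_0\Delta a.$$
The family is thin, so this case has at most $\delta M$ draws.

**Case 6: $|H_q|>\theta N$.** If this case is nonempty, then $\theta<1$. Let $L'=\lceil1/\theta\rceil$, so that $t\le L'\le4te^a$. As in Step 2, there are items $z_1,\dots,z_{L'}$ that meet $H_q$ for at least half of the draws in this case.

For each bucket $q$ whose set $H_q$ is met, fix an index $i(q)$ with $z_{i(q)}\in H_q$. At most $mN$ items of $U_q$ lie outside $C(z_{i(q)})$. By (6), at most $\delta M$ draws have such an exceptional tail.

Relate $v$ to all of $C(z_{i(q')})$ whenever $(v,q')$ is a guest and $i(q')$ is defined, and add the reversed pairs. This relation contains the selected half of the draws, apart from those exceptions. Its density is at most
$$\omega:=2tu=2K\beta/\gamma\le2K/B\le\omega_0.$$
It is described by $L'$ sets of size at most $uN$ and by at most $tN$ elements of $V\times[L']$. For large $B$ we have $e^a\le\sqrt S/\omega_0$, and hence $4e^au\log(e/u)\le1$ for $S\ge S_0$. The cost is therefore at most
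$$L'u\log(e/u)+t\log(eL'/t)\le t(a+4).$$
Since $\log(1/\omega_0)<12$, the family is thin provided that
$$\frac{16}{\gamma}+\frac{7\log S}{c_0\gamma^2}\le c_0\log\frac1\omega.\tag{10}$$

To check (10), let $w=\sqrt{\log S}/\beta$. For $B\ge4K$,
$$\frac1\omega\ge\frac{2\Gamma_2}{\beta}=2+\frac{2w}{\sqrt{\log(2+w^2)}}\ge(2+w^2)^{1/4}.$$
The last inequality is immediate for $w\le3$. For $w>3$ it follows from $\log(2+w^2)\le w$. The definition of $\Gamma_2$ gives $\gamma^2\ge B^2\log S/\log(2+w^2)$, and so
$$\gamma^2\log(1/\omega)\ge\tfrac14B^2\log S.$$
The left side of (10) is thus at most $32/B+28\log(1/\omega)/(c_0B^2)$. This proves (10) for large $B$. Case 6 has at most $2(\delta M+\delta M)=4\delta M$ draws.

Adding the initial loss to the six cases, the original code had at most $11\delta M=0.11M$ colliding draws. This contradicts (1). ∎

**Lemma 2.** *Suppose a code satisfies (4) and has at most $\Delta N$ memberships, of which at most $\varepsilon\Delta N$ are marked. Then there are sets $T_x\subseteq A_x$ that contain all marked memberships and satisfy (7).*

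*Proof.* Keep every marked membership, and keep each other membership independently with probability $\varepsilon$. The first sum in (7) has expectation at most $2\varepsilon\Delta N$.

A pair with $|A_x\cap A_z|=j\ge1$ has $T_x\cap T_z=\emptyset$ with probability at most $(1-\varepsilon^2)^j$. Its expected contribution to the second sum is at most $j(1-\varepsilon^2)^j\le\varepsilon^{-2}$. There are at most $uN^2$ such pairs.

By Markov's inequality, each bound in (7) fails with probability at most $1/3$. ∎

This completes the proof of Theorem 1.

### 4.4 Query efficiency analysis

**Total query cost.** Charge a query one unit for each of the $d$ scores and one unit for each distinct candidate. Its average cost is $d+N/\mathrm{SUF}$.

**Corollary 1.** *For $N\ge1000\Delta$, the least cost achievable at recall $1$ on a worst-case dataset of degree $\Delta$ is*
$$\Omega\left(\min\left\{\Delta\sqrt{N/\log N},\ \Delta^{1/3}N^{2/3}\right\}\right)\quad\text{and}\quad O\left(\min\left\{\Delta\sqrt N,\ \Delta^{1/3}N^{2/3}\right\}\right).$$

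*Proof.* For the upper bound, apply Theorem 2(a). Take $S=\sqrt N/\Delta$ if $\Delta\le N^{1/4}$, and $S=(N/\Delta)^{1/3}$ otherwise.

For the lower bound, take the dataset of Theorem 3. A code with $\mathrm{SUF}<S_0$ costs $\Omega(N)$. A code with $\mathrm{SUF}=S\ge S_0$ costs at least $N/S+\Omega(\min\{S^2\Delta,\ S\Delta^2/\log N\})$. Minimize over $S$. ∎

**Separate query and item codes.** Suppose that a query may probe buckets other than those in which it is stored. Distribute the items evenly among $d=\lceil2S\Delta\rceil$ buckets, and let each query probe the buckets of its similar items. For $N\ge2S\Delta$, the total number of candidates is at most $\Delta N(N/d+1)\le N^2/S$. By Theorem 1, using one code for both roles multiplies the worst-case width by $\Omega(\Delta/\Gamma_2)$. This is $\Omega(\Delta)$ when $S\ge\Delta^{1.01}$, and $\Omega(S)$ when $\Delta\ge S\sqrt{\log S}$.

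**Gaussian data.** The common-candidate argument also applies to continuous data. Let similar pairs $(x,y)$ be standard Gaussian vectors, in any dimension, with correlation $\alpha\in(0,1)$. Let $\mu$ be the Gaussian measure and $\rho=(1-\alpha)/(1+\alpha)$. Hypercontractivity gives $\Pr[x,y\in U]\le\mu(U)^{1+\rho}$ for every measurable $U$ (O'Donnell, 2014).

**Proposition 1.** *If a measurable code has recall $r>0$ on this distribution and $\mu(C(z))\le1/S$ for every $z$, then $d\ge(r/2)^{2+\rho}S^{(1+\rho)^2}$.*

*Proof.* By symmetry of collisions,
$$\mathbb E\,\mu\big(C(x)\cap C(y)\big)=\mathbb E_{z\sim\mu}\Pr[x,y\in C(z)]\le S^{-1-\rho}.$$
By Markov's inequality, with probability at least $r/2$ the pair shares a bucket of measure at most $m=(2/r)S^{-1-\rho}$. A union bound over the buckets gives $r/2\le d\,m^{1+\rho}$. ∎

At fixed correlation and recall, the width must therefore grow superlinearly in the guaranteed speedup. We do not claim that this exponent is optimal.

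## 5 Implementation details

**Exactly $k$ active bits.** Suppose every item has at most $\Delta$ similar items, with $\Delta$ an integer. Build a code for speedup $2S$ and keep one witness bucket per edge, so that $|A_x|\le\Delta$. Split the items evenly into $\lceil4S\rceil$ classes, give each class $\Delta$ new buckets, and use these to pad every code to exactly $k=\Delta$ bits.

For $N\ge4S$, the padding adds at most $N^2/(2S)$ collisions. It adds $O(S\Delta)$ buckets, which does not change the order of any width in Theorem 2. The result is the top-$k$ code of its own indicator vector, so it has the form used by Jeong & Song.

**Evaluation metric.** SUF counts distinct candidates, as in their experiments. It measures the cost of reranking and does not include the time spent discarding repetitions.

## 6 Conclusion

We have determined the worst-case width needed to retrieve all similar pairs at a prescribed speedup, for large datasets and a single code shared by queries and items. For $S$ above an absolute constant, the answer is tight up to a constant outside the range $(\log S)^{1/4}<\Delta/S<(\log S)^{1/2}$. The estimate $d/k^2$, with $k=\Delta$, describes one of two polynomial regimes. Correlated buckets are polynomially better in the other, and they gain a further unbounded factor at the transition.

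Two questions remain open. One is the factor of at most $O(\sqrt{\log\log S})$ in the excluded range. The other is whether Theorem 4 holds for $N$ polynomial in $\Delta$ and $S$. Its proof takes $N$ exponential in $d$, whereas Theorem 3 needs only $N\ge1000\Delta$ and loses at most a factor $O(\log S)$.

## References

Alon, N. and Frankl, P. The maximum number of disjoint pairs in a family of subsets. *Graphs and Combinatorics*, 1985.

Alon, N., Moitra, A., and Sudakov, B. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

Erdős, P., Goodman, A. W., and Pósa, L. The representation of a graph by set intersections. *Canadian Journal of Mathematics*, 1966.

Fox, J. and Sudakov, B. Dependent random choice. *Random Structures & Algorithms*, 2011.

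Frieze, A. and Reed, B. Covering the edges of a random graph by cliques. *Combinatorica*, 1995.

Hellerstein, J. M., Koutsoupias, E., Miranker, D. P., Papadimitriou, C. H., and Samoladas, V. On a model of indexability and its bounds for range queries. *Journal of the ACM*, 2002.

Hunter, Z., Milojević, A., Sudakov, B., and Tomon, I. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv preprint, 2024.

Jeong, Y. and Song, H. O. Efficient end-to-end learning for quantizable representations. In *ICML*, 2018.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

Maekawa, M. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Transactions on Computer Systems*, 1985.

Motwani, R., Naor, A., and Panigrahy, R. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 2007.

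Neyshabur, B., Yadollahpour, P., Makarychev, Y., Salakhutdinov, R., and Srebro, N. The power of asymmetry in binary hashing. In *NIPS*, 2013.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

O'Donnell, R., Wu, Y., and Zhou, Y. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Transactions on Computation Theory*, 2014.

Panigrahy, R., Talwar, K., and Wieder, U. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.

Paria, B., Yeh, C.-K., Yen, I. E. H., Xu, N., Ravikumar, P., and Póczos, B. Minimizing FLOPs to learn efficient sparse representations. In *ICLR*, 2020.

Weller, O., Boratko, M., Naim, I., and Lee, J. On the theoretical limitations of embedding-based retrieval. arXiv preprint, 2025.
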